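\documentclass[11pt]{article}
\usepackage{times,amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[text={6in,9in},centering]{geometry}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Emax}{\mathcal{E}_{\max}}
\newcommand{\Eavg}{\mathcal{E}_{\mathrm{avg}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\begin{center}
{\bf\LARGE Synchronization in Narrow Networks:\\[1mm] Limits on Redundant Learning with\\[1mm] Directed Diffusive Coupling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Redundant copies of a noisy learning circuit can reduce their error by synchronizing. We ask how strong the coupling must be, in the saturated gradient model of Bouvrie and Slotine, when $n$ circuits lie along a strip of fixed width $r$. The couplings are local, static, nonnegative and at most $\kappa$, but may be directed and may vary arbitrarily from place to place. The noise amplitude $\sigma$ is fixed. An undirected strip needs $\kappa$ of order at least $n^2$ to bring the mean square error down to its floor, which is of order $\sigma^2/n$. We show that the best directed strip needs $\kappa=n^{1+\Theta(1/r)}$ if every circuit is to reach the floor, and $\kappa=n^{1+e^{-\Theta(r)}}$ if the error averaged over circuits is to reach it. The numerical constants in the upper and lower exponents differ. If a vanishing fraction of the circuits may be ignored, then width four and $\kappa=n\log^5n$ suffice. The lower bounds follow from a theorem on collisions of Markov chains on a strip, which assumes no reversibility, homogeneity or ellipticity.
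\end{abstract}

\section{Introduction}
A learning system built from unreliable parts can protect itself by running several copies of one computation and coupling them \citep{Tabareau}. \citet{BS} made this quantitative for circuits that follow a noisy, saturated gradient. Their estimates contain an averaging term of order $\sigma^2/n$, which no coupling removes, and a fluctuation term controlled by the spectrum of an undirected network Laplacian. They point out that chains and rings are hard to synchronize, that connections are costly, and that directed graphs may be relevant to anatomy. These observations suggest a question. If the circuits are confined to a long, narrow region and have only short connections, how far can the estimates be improved by choosing the directions and strengths of those connections?

Later work on synchronized learning treats regularization and more general losses \citep{BS13,Boffi}. The closest results on our question concern linear consensus. \citet{Masuda} and \citet{Young} analyze noise in given directed networks. \citet{Bamieh} prove that spatially invariant local feedback of bounded effort on a ring leaves a variance of order $n$ per node, and \citet{Tegling} extend this to controllers with one internal state. These lower bounds use Fourier analysis and depend on spatial invariance. \citet{Lin} allow asymmetric, spatially varying gains on a chain with a leader. At bounded effort they obtain variance of order $\sqrt n$, and their numerical optimization reports the same order. These results do not say what arbitrary directed weights of bounded range can achieve.

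We answer this for nonnegative weights, up to constants in the exponents. Our examples make the penalty for one-dimensional geometry an arbitrarily small power of $n$ at a fixed width. Our main result is that some power of $n$ always remains. The exponent is inversely proportional to the width for the worst circuit, and exponentially small in the width for the average error studied by Bouvrie and Slotine.

Section~\ref{sec:model} describes the model and the admissible networks. Section~\ref{sec:results} states the results, Section~\ref{sec:disc} discusses their mechanism and scope, and Section~\ref{sec:proofs} contains the proofs.

\section{Redundant Learning on a Strip}\label{sec:model}
\subsection{Problem Setup}
Each of $n$ circuits estimates the solution $w^*$ of the same scalar least squares problem. We normalize the input vector to unit length; other lengths amount to rescaling the variables, $\kappa$ and $\sigma$. Let $X_t(x)$ be the difference between the estimate of circuit $x$ and $w^*$. The model of \citet{BS} is then
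\begin{equation}\label{eq:sde}
dX_t=-\bigl(\tanh X_t+LX_t\bigr)\,dt+\sigma\,dB_t,\qquad (Lf)(x)=\sum_yW_{xy}\bigl(f(x)-f(y)\bigr),
\end{equation}
where $\tanh$ acts componentwise, $\sigma>0$, and $B$ is a standard $n$-dimensional Wiener process. We do not require $W$ to be symmetric. For any deterministic initial state, define the errors
\[
\mathcal E_x=\limsup_{t\to\infty}\bbE X_t(x)^2,\qquad \Emax=\max_x\mathcal E_x,\qquad \Eavg=\frac1n\sum_x\mathcal E_x .
\]
The average error is the quantity estimated in their Theorem 3.3.

\subsection{Width of a Network}
\begin{definition}[Width and strength]
A network has width $r$ and strength $\kappa$ if its circuits can be arranged in columns, indexed by integers and holding at most $r$ circuits each, so that $0\le W_{xy}\le\kappa$ and $W_{xy}=0$ unless $x$ and $y$ lie in the same or adjacent columns.
\end{definition}
A chain has width one, and a ring, folded in half, has width two. A line with connections of range $r$ has width $r$. Conversely, a network of width $r$ can be laid on a line with range less than $2r$.

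Throughout, $\kappa\ge1$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$ in the proofs, depend only on $r$ and may change from line to line.

\section{Limits on Uncertainty}\label{sec:results}
\subsection{Preliminaries}
The matrices $P_t=e^{-tL}$ are the transition matrices of a walk that jumps from $x$ to $y$ at rate $W_{xy}$. Put
\[
V_x=\int_0^\infty e^{-2t}\|P_t(x,\cdot)\|^2\,dt ,
\]
where the norm is Euclidean. The squared norm is the probability that two independent walks from $x$ occupy the same site at time $t$. Lemma~\ref{lem:transfer} shows that $\mathcal E_x\ge\sigma^2V_x$ despite the nonlinearity. Since $\|P_t(x,\cdot)\|^2\ge1/n$ and $P_t(x,x)\ge e^{-3r\kappa t}$, every circuit satisfies
\begin{equation}\label{eq:trivial}
\mathcal E_x\ge c\,\sigma^2\Bigl(\frac1n+\frac1\kappa\Bigr).
\end{equation}

Undirected networks are far from this bound. If $W$ is symmetric and $f(x)$ is the column of $x$, then
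\[
\sum_{x,y}P_t(x,y)\bigl(f(x)-f(y)\bigr)^2=2\langle f,(I-P_t)f\rangle\le2t\langle f,Lf\rangle\le3r\kappa tn .
\]
For $t\le1$, half of the rows of $P_t$ therefore put half of their mass on $O(\sqrt\kappa)$ sites. Hence $\Eavg\ge c\sigma^2/\sqrt\kappa$, and reaching the floor takes $\kappa$ of order at least $n^2$.

We measure the distance from \eqref{eq:trivial} by an exponent $a$, writing
\[
\nu=\min(n,\kappa),\qquad \Phi(a)=\sigma^2\Bigl(\frac1n+\frac{\nu^{a}}{\kappa}\Bigr).
\]

\subsection{Error Estimates}
The first result holds for every choice of directions and weights.

\begin{theorem}[A polynomial penalty is unavoidable]\label{thm:lower}
For all $r,n,\kappa\ge1$ and $\sigma>0$, every network of width $r$ and strength $\kappa$ satisfies
\[
\Emax\ge c\,\Phi\Bigl(\frac1{130\,r}\Bigr),\qquad \Eavg\ge c\,\Phi\bigl(130^{-r}\bigr).
\]
\end{theorem}

The two exponents decay very differently with $r$. The next result shows that both forms of decay are correct.

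\begin{theorem}[The penalty can be made small]\label{thm:upper}
Let $r\ge4$, and let $\nu$ be sufficiently large in terms of $r$ and $\sigma$. Each of the following holds for some network of $n$ circuits with width $r$ and strength $\kappa$.
\begin{enumerate}
\item[(a)] $\Emax\le C\,\Phi(4/r)$.
\item[(b)] $\Eavg\le C\,\Phi\bigl((2/3)^{\lfloor r/2\rfloor-1}\bigr)$.
\item[(c)] All but $Cn/\log\nu$ circuits satisfy $\mathcal E_x\le C\sigma^2\bigl(1/n+(\log\nu)^5/\kappa\bigr)$.
\end{enumerate}
\end{theorem}

The quantity $\Phi(a)$ is of order $\sigma^2/n$ exactly when $\kappa$ is at least of order $n^{1+a}$. This gives the following consequence.

\begin{corollary}[Coupling needed for the full benefit of redundancy]
Fix $r\ge4$ and $\sigma>0$. Let $\alpha_r$ be the infimum of those $a\ge0$ for which some sequence of networks of width $r$ and strength $n^{1+a}$ keeps $n\Emax$ bounded as $n\to\infty$. Define $\beta_r$ in the same way using $\Eavg$. Then
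\[
\frac1{130\,r}\le\alpha_r\le\frac4r,\qquad 130^{-r}\le\beta_r\le\Bigl(\frac23\Bigr)^{\lfloor r/2\rfloor-1}.
\]
\end{corollary}

Theorem~\ref{thm:lower} rests on a statement about Markov chains alone.

\begin{theorem}[Collisions on a strip]\label{thm:coll}
Consider a finite continuous-time Markov chain whose states are arranged in columns of at most $r$ sites. Suppose that each jump changes the column by at most one, and that the total jump rate from each site is at most one. Let $p_t$ be its transition matrices, let $T\ge1$, and set $K_x=\int_0^T\|p_t(x,\cdot)\|^2dt$. If there are $n$ sites, then
\[
\max_xK_x\ge c\,T^{1/(130r)},\qquad \frac1n\sum_xK_x\ge c\,T^{130^{-r}} .
\]
\end{theorem}

\section{Discussion}\label{sec:disc}
\subsection{Why Width Matters}
A circuit averages many noise sources when the walk started from it spreads over many sites. A directed lane moves the walk quickly but spreads it very little. Our examples add detours of random length. A walk inside a long detour needs shorter detours of its own, and each level of nesting uses two more rows. Serving every circuit equally leads to the exponent $\Theta(1/r)$. For the average error, the deeply nested circuits can be made rare and given poorer service, which produces the exponential gain.

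The lower bound shows that some such nesting is forced. If any two routes through a region are almost certain to intersect, then the travel time across part of the region is concentrated, and the walk does not spread. A well-spread walk must therefore be able to avoid an entire route over some smaller region. Deleting that route removes a site from each column, and this can happen only $r$ times.

Counting separated routes by the number of available states is reminiscent of the decomposition of finite nonhomogeneous chains \citep{Blackwell,Sonin}. Walks on strips are commonly studied under ellipticity assumptions, following \citet{BG}. Such assumptions make the rows communicate, and would exclude the networks that perform well here. To obtain mixing without them we use the standard coupling supplied by the algorithm of \citet{Wilson}.

\subsection{Scope and Extensions}
We have not determined $\alpha_r$ or $\beta_r$ exactly, and the number $130$ has not been optimized. The results are asymptotic at fixed width, and the examples are designed networks for which we make no anatomical claim. The lower bound uses the assumptions that the coupling is linear, static and nonnegative.

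The examples need not be strongly connected, but this is easily repaired. Their errors are bounded through the quantities $V_x$, which are continuous in $W$, so every absent local connection may be given a small positive weight.

\section{Proofs}\label{sec:proofs}
We begin with the lemma that connects the saturated dynamics to the walk.

\begin{lemma}\label{lem:transfer}
For any nonnegative weights, $\mathcal E_x\ge\sigma^2V_x$. If $\delta^2:=e^2\sigma^2\max_yV_y\le1$, then also $\mathcal E_x\le2\sigma^2V_x+C\delta^6$, with an absolute constant $C$.
\end{lemma}
\begin{proof}
Fix $t$ and $x$, and let $g_u=e^{-(t-u)}P_{t-u}(x,\cdot)$ for $0\le u\le t$. The derivative $Z$ of the solution under a shift of $B$ in the direction $\int g_u\,du$ satisfies
\[
\dot Z_u=-(L+D_u)Z_u+\sigma g_u,\qquad Z_0=0,
\]
where $D_u$ is diagonal with entries $\tanh'X_u(y)\in[0,1]$. The off-diagonal entries of $-L$ are nonnegative, so $Z\ge0$. Comparison with $D_u=I$ then gives $Z_t(x)\ge\sigma\int_0^t\|g_u\|^2du$. Gaussian integration by parts gives $\bbE Z_t(x)=\bbE[X_t(x)\int_0^t\langle g_u,dB_u\rangle]$. By Cauchy--Schwarz, $\bbE X_t(x)^2\ge\sigma^2\int_0^t\|g_u\|^2du$, and the right side tends to $\sigma^2V_x$.

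For the upper bound, put $N_u=\sigma\int_0^uP_{u-v}\,dB_v$. For $u\le1$ its components are centered Gaussians of variance at most $\delta^2$. Let $\phi_u=\exp((X_u-N_u)/\delta)$, componentwise. Convexity of the exponential gives
\[
\dot\phi\le-L\phi-\delta^{-1}\phi\tanh X\le-L\phi-\tfrac34\phi+3e^{-N/\delta}.
\]
The second step uses $e^v(\frac34-\delta^{-1}\tanh\delta v)\le3$ for all real $v$. This expression is negative for $v\ge1$, at most $3e/4$ on $[0,1]$, and at most $e^v(\frac34+|v|)$ for $v<0$. It follows that
\[
\phi_1\le e^{-3/4}P_1\phi_0+3\int_0^1P_{1-u}e^{-N_u/\delta}\,du .
\]
Multiply by $e^{N_1/\delta}$ and take expectations. The same calculation applies on any interval $[t,t+1]$, where the new noise is independent of $X_t$. Thus $m(t)=\max_y\bbE e^{X_t(y)/\delta}$, which is locally bounded, satisfies $m(t+1)\le e^{-1/4}m(t)+3e^2$. The same holds for $-X$, so $\limsup_t\max_y\bbE X_t(y)^6\le C\delta^6$. Finally,
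\[
X_t=e^{-t}P_tX_0+\sigma\int_0^te^{-(t-u)}P_{t-u}\,dB_u+\int_0^te^{-(t-u)}P_{t-u}(X_u-\tanh X_u)\,du .
\]
The claim follows from Minkowski's inequality and $|v-\tanh v|\le|v|^3/3$.
\end{proof}

\subsection{Removing One Route}
We work in the setting of Theorem~\ref{thm:coll} and write $Y$ for the walk. An interval of columns is identified with the set of its sites; columns may be empty. For $t\le T$, a function $g\ge0$ and a set of sites $A$, Cauchy--Schwarz gives
\begin{equation}\label{eq:occ}
\bbE_x\int_0^tg(Y_u)\,du\le\sqrt{tK_x}\,\|g\|,\qquad
\bbP_x\bigl(Y_u\in A\text{ for all }u\le t\bigr)\le\sqrt{|A|K_x/t}.
\end{equation}

Call a set of sites \emph{$k$-thin} if it has at most $k$ sites in each column. Call the interval $[z-\Lambda,z+\Lambda]$, of radius $\Lambda$, \emph{$k$-open} if there are a $k$-thin set $U$ and a site in column $z$ from which the walk reaches an end column, while remaining inside $U$, with probability at least $1/2$. Remaining inside a set always includes the initial and final sites. In particular no interval is $0$-open.

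\begin{lemma}\label{lem:descent}
There is $Q_*=Q_*(r)$ with the following property. Let $Q\ge Q_*$ and $\Lambda\ge Q^{125}$ be powers of two, with $T\ge Q^2\Lambda$. Let $J$ be a $k$-open interval of radius $\Lambda$ such that $\sum_{x\in J}K_x\le Q\Lambda$. Then $J$ contains a $(k-1)$-open interval of radius $\Lambda/Q^{125}$.
\end{lemma}
\begin{proof}
Suppose that it does not. After translating and reflecting, $J=[-\Lambda,\Lambda]$, and there is a $k$-thin set $U\subset J$ such that the walk from some site in column $0$ reaches column $\Lambda$ inside $U$ with probability at least $1/4$. Let $\zeta$ be the first time the walk is outside $U$ or in column $\Lambda$. Set
\[
d=\Lambda/Q^{40},\qquad\theta=d/Q^5,\qquad b=d/Q^{20},\qquad\ell=b/Q^{64},\qquad\varepsilon=2^{-Q}.
\]
We shall use the following \emph{barrier property}. If $\Gamma\subset U$ meets every column of an interval $I\subset[\Lambda/4,3\Lambda/4]$, then from any site the walk moves $\ell$ columns inside $(U\setminus\Gamma)\cap I$ with probability at most $\varepsilon$. Indeed, this set is $(k-1)$-thin. The walk must make $Q$ successive displacements of size $\ell/Q=\Lambda/Q^{125}$ inside it, and each has conditional probability less than $1/2$.

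\medskip\noindent{\bf Step 1: Long retreats are unlikely.}
Some column in $[1,\Lambda/4]$ has $K_x\le4Q$ at all its sites. By the strong Markov property it contains a site $o$ from which the walk reaches column $\Lambda$ inside $U$ with probability at least $1/4$. By \eqref{eq:occ}, the walk from $o$ stays in $J$ until $t_0=Q^2\Lambda$ with probability at most $\sqrt{12r/Q}\le1/8$. So with probability at least $1/8$ it reaches column $\Lambda$ inside $U$ by time $t_0$. Let $N_j$ be its expected number of jumps from column $j$ to column $j+1$ up to time $t_0$. The rate bound gives $\sum_jN_j\le t_0$.

Fix $[z,z+b]\subset[\Lambda/4,3\Lambda/4]$. Let $f(y)$ be the probability of visiting column $z$ before $\zeta$, starting from $y$, and let $a_j$ be the maximum of $f$ on column $j$. The sequence $a_j$ is nonincreasing for $j\ge z$. We claim that
\begin{equation}\label{eq:back}
a_{z+b}\le\varepsilon .
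\end{equation}
We may assume $a_{z+b}>0$. Take $z\le j<z+b/2$, put $j'=j+\ell+1$, and let $y$ attain $a_{j'}$. There is a path $\Gamma$ of possible jumps from $y$ to column $z$ on which $f\ge a_{j'}$. Otherwise the sites reachable from $y$ within $\{f\ge a_{j'}\}$ would miss column $z$, and stopping at the exit from that set would give $f(y)<a_{j'}$. Since $f>0$ on $\Gamma$, we have $\Gamma\subset U$. From any site of $\Gamma$ to the right of column $j$, the walk visits column $j$ before $\zeta$ with probability at least $a_{j'}/a_j$, by the strong Markov property.

Consider a walk from column $j+1$ that reaches column $\Lambda$ inside $U$ without visiting column $j$. Either it crosses $[j+1,j']$ avoiding $\Gamma$, or it meets $\Gamma$ and then fails to return to column $j$. This has probability at most $\varepsilon+1-a_{j'}/a_j$. A successful walk from $o$ behaves in this way after one of its jumps from column $j$ to column $j+1$. Therefore
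\[
\tfrac18\le N_j\bigl(\varepsilon+1-a_{j'}/a_j\bigr).
\]
At least $b/4$ of our values of $j$ have $N_j\le4t_0/b=4Q^{62}$, and for these $\log(a_j/a_{j'})\ge Q^{-62}/64$. In the sum over $j$, each term $\log(a_i/a_{i+1})$ is counted at most $\ell+1\le2\ell$ times. Hence
\[
\log\frac1{a_{z+b}}\ge\frac{b}{512\,\ell\,Q^{62}}=\frac{Q^2}{512},
\]
which proves \eqref{eq:back} for large $Q$.

\medskip\noindent{\bf Step 2: A shorter crossing is almost certain.}
For $3\Lambda/8\le z<5\Lambda/8$, let $q_z$ be the largest probability, over starting sites in column $z$, of visiting column $z+d$ before $\zeta$. The product of the $q_z$ over any residue class modulo $d$ is at least $1/4$. Thus $\sum_z(1-q_z)\le d\log4$. Applying Markov's inequality to three averages over $z$, we find a column $z$, and a site $x$ in it attaining $q_z$, such that
\begin{equation}\label{eq:good}
1-q_z=O(Q^{-40}),\qquad K_x=O(Q),\qquad\sum_{y\in[z-d,z+d]}K_y=O(Qd).
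\end{equation}
From now on the walk starts at $x$. Put $M=d/b=Q^{20}$. For $0\le i\le M$, let $\tau_i$ be the time of its first visit to column $z+ib$ before $\zeta$, and let $\xi_i$ be the site visited. If there is no such visit, put $\tau_i=\infty$ and $\xi_i=\dagger$. Define $\Delta_i=\min(\tau_i-\tau_{i-1},\theta)$, with $\Delta_i=\theta$ when $\tau_i=\infty$.

Let $G$ be the event that $\tau_M<\infty$ and that, for every $0\le i\le M$, the walk avoids column $z+(i-1)b$ during $[\tau_i,\zeta)$. By \eqref{eq:back} and \eqref{eq:good}, $\bbP(G^c)=O(Q^{-40})$.

\medskip\noindent{\bf Step 3: The walk rarely stalls.}
Say that the walk \emph{stalls} if $\tau_{i-1}\le d$ and $\tau_i-\tau_{i-1}>\theta$ for some $i\le M$. For sites $y\in[z-d,z+d]$, let $g(y)$ be the probability that the walk from $y$ stays within $2b$ columns of $y$ for time $\theta/2$. Put $g=0$ elsewhere. By \eqref{eq:occ} and \eqref{eq:good}, $\|g\|^2=O(bQd/\theta)$.

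On $G$, a stall produces an interval of times $u$ in $[0,2d]$, of length $\theta/2$, at which $Y_u\in[z-d,z+d]$ and the walk then stays within $2b$ columns of $Y_u$ for time $\theta/2$. The Markov property and \eqref{eq:occ} give
\[
\frac\theta2\,\bbP(G\text{ and a stall})\le\bbE_x\int_0^{2d}g(Y_u)\,du=O\bigl(Qd\sqrt{b/\theta}\bigr).
\]
So $G$ occurs without a stall with probability $1-O(Q^{-3/2})$.

\medskip\noindent{\bf Step 4: The crossing times are nearly uncorrelated.}
We use the following theorem of \citet{Wilson}. Take a finite Markov chain and a set of roots that is reached almost surely from every state. Go through the states in any order. From each, run the chain until it meets a root or a previously retained path, and retain its loop erasure. The law of the resulting forest does not depend on the order. In particular, the root joined to a given state has the hitting distribution of the chain started at that state.

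Let $H(y,\cdot)$ be the law of $\xi_{i+1}$ given $\xi_i=y$. Take as roots the sites in column $z+(i+1)b$ and all sites from which this column cannot be visited before $\zeta$. Roots of the second kind, which include all sites outside $U$, represent $\dagger$. Run the algorithm first from $y$ and then from $y'$, both in column $z+ib$. This couples $H(y,\cdot)$ with $H(y',\cdot)$.

Suppose the two outcomes differ and neither is $\dagger$. Then the first retained path $\Gamma$ lies in $U$ and meets every column of $[z+ib,z+(i+1)b]$. After first reaching the middle of this interval, the second walk moves $\ell$ columns inside $U\setminus\Gamma$. The barrier property therefore bounds the total variation distance:
\[
\|H(y,\cdot)-H(y',\cdot)\|_{\rm TV}\le H(y,\dagger)+H(y',\dagger)+\varepsilon .
\]
This also holds if $y$ or $y'$ is $\dagger$. For $j\ge i+2$, the conditional mean of $\Delta_j$ given the history up to $\tau_i$ has the form $(H\psi)(\xi_i)$ with $0\le\psi\le\theta$. Moreover $\bbE H(\xi_i,\dagger)\le1-q_z$. Taking an independent copy $\xi_i'$ of $\xi_i$, we obtain
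\[
|\cov(\Delta_i,\Delta_j)|\le\theta\,\bbE\bigl|(H\psi)(\xi_i)-(H\psi)(\xi'_i)\bigr|=O(\theta^2Q^{-40}).
\]
Write $S_m=\Delta_1+\dots+\Delta_m$ and $\mu_m=\bbE S_m$. Since $\Delta_i\le\theta$ and $M^2=Q^{40}$,
\begin{equation}\label{eq:var}
\var S_m\le3\theta\mu_m+O(\theta^2)\qquad(m\le M).
\end{equation}

\medskip\noindent{\bf Step 5: The walk does not spread enough.}
Advancing $b$ columns takes at least $b$ jumps of rate at most one, and $\theta=Q^{15}b$. Hence $b/2\le\bbE\Delta_i\le\theta$, and $\mu_M\ge d/2$. Fix $u\le d/4$. Let $m_+$ be the least $m$ with $\mu_m\ge u+d/Q^2$. Let $m_-$ be the largest $m$ with $\mu_m\le u-d/Q^2$, or zero if there is none. Then $\mu_{m_+}\le d$ and $(m_+-m_-)b=O(d/Q^2)$.

By \eqref{eq:var} and Chebyshev's inequality, $S_{m_-}\le u<S_{m_+}$ except with probability $O(\theta Q^4/d)=O(1/Q)$. If also $G$ occurs without a stall, then $\tau_{m_-}=S_{m_-}\le u<\tau_{m_+}<\zeta$, so $Y_u$ lies between columns $z+(m_--1)b$ and $z+m_+b$. Thus $p_u(x,\cdot)$ puts mass at least $1/2$ on a fixed set of $O(d/Q^2)$ sites, and $\|p_u(x,\cdot)\|^2\ge cQ^2/d$. Integrating over $u\le d/4$ gives $K_x\ge cQ^2$. For large $Q$ this contradicts \eqref{eq:good}.
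\end{proof}

\subsection{Lower Bounds: Proofs of Theorems~\ref{thm:coll} and~\ref{thm:lower}}
We may take $Q_*\ge12r$. If $Q\ge Q_*$, $K_x\le Q$ and $T\ge Q^2\Lambda$, then \eqref{eq:occ} shows that the interval of radius $\Lambda$ centered on $x$ is $r$-open. Also $K_x\ge\int_0^1e^{-2t}dt$ for every $x$.

\medskip\noindent{\bf Worst site.}
Let $Q$ be the least power of two exceeding $Q_*$ and $3r\max_xK_x$, so that $Q=O(\max_xK_x)$. If $T\ge Q^{130r}$, there is an $r$-open interval of radius $Q^{125r}$. Every interval of radius $\Lambda\ge1$ has $\sum K_x\le Q\Lambda$. We can therefore apply Lemma~\ref{lem:descent} $r$ times and obtain a $0$-open interval, which is impossible. Hence $T<Q^{130r}$.

\medskip\noindent{\bf Average site.}
Let $\bar K=n^{-1}\sum_xK_x$, and let $Q=O(\bar K)$ be the least power of two exceeding $Q_*$ and $20r\bar K$. For $0\le k\le r$ define
\[
Q_k=Q^{127^{r-k}},\qquad\Lambda_k=\prod_{j=1}^kQ_j^{125}.
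\]
Suppose $T\ge Q^{130^r}$. Then $T\ge Q_k^2\Lambda_k$ for $1\le k\le r$. We show by downward induction that there are $n_k$ disjoint $k$-open intervals of radius $\Lambda_k$, with
\begin{equation}\label{eq:count}
n_k\Lambda_kQ_k\ge2n\bar K .
\end{equation}
At least $n/2$ sites have $K_x\le2\bar K$. Choosing centers greedily among them gives $n_r\ge n/(10r\Lambda_r)$, which proves the case $k=r$. Given \eqref{eq:count}, at least half of the intervals satisfy $\sum K_x\le Q_k\Lambda_k$. By Lemma~\ref{lem:descent}, each of these contains a $(k-1)$-open interval of radius $\Lambda_{k-1}$. Since $\Lambda_{k-1}Q_{k-1}=\Lambda_kQ_k^2$, inequality \eqref{eq:count} is preserved. At $k=0$ it is impossible. Hence $T<Q^{130^r}$, and Theorem~\ref{thm:coll} is proved.

\medskip
For Theorem~\ref{thm:lower}, take $T=3r\kappa$ and $p_t=P_{t/T}$. Lemma~\ref{lem:transfer} gives $\mathcal E_x\ge e^{-2}\sigma^2K_x/T$. Combine this with Theorem~\ref{thm:coll}, the inequality $T\ge\nu$, and \eqref{eq:trivial}. \qed

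\subsection{Nested Detours: Proof of Theorem~\ref{thm:upper}}
Put $h=\lfloor r/2\rfloor-1$. We first construct a module on a large number $\Lambda$ of columns, using rows $0,\dots,2h+1$. Its weights are $W=\kappa\Pi$, where $\Pi$ is the transition matrix of a discrete-time walk. The parameters are integers $2\le R_1\le\dots\le R_{h+1}$ satisfying
\begin{equation}\label{eq:R}
R_1\cdots R_h\,R_{h+1}^2\ge\Lambda .
\end{equation}
In this subsection $|Z|$ denotes the number of columns of an interval $Z$.

\medskip\noindent{\bf Zones.}
The whole module is the zone of depth $0$. Given a zone $Z$ of depth $k-1<h$, number its columns from zero. Mark every block $[qR_k^j,(q+1)R_k^j)\subset Z$ with $j\ge0$ and $q\equiv-1\pmod{R_k}$. The maximal marked blocks are the \emph{children} of $Z$, and are zones of depth $k$. They are disjoint, and each has length at most $|Z|/R_k$. For each $j$ the marked blocks cover at most $|Z|/R_k$ columns, so the children cover at most $|Z|(\log_{R_k}\Lambda)/R_k$ columns in all. By \eqref{eq:R}, zones of depth $h$ have length at most $R_{h+1}^2$.

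\medskip\noindent{\bf Hairpins.}
A \emph{hairpin} of tier $k$ and length $\ell$ consists of two \emph{lanes}, in rows $2k$ and $2k+1$, over an interval of $\ell$ columns. A \emph{run} of the hairpin starts at the left end of the first lane, moves right, crosses to the second lane, and returns to the left end. In the $j$-th column from the right it crosses with probability $1/j$ if $j\le\lceil\ell/2\rceil$, and with probability zero otherwise. The turning column is thus uniform among $\lceil\ell/2\rceil$ choices.

The \emph{main hairpin} has tier $0$ and covers the module. For $k=1,\dots,h$ in turn, take each zone $Z$ of depth $k$ with $|Z|\ge2k$. Choose in it $2k$ disjoint intervals of length $\lfloor|Z|/2k\rfloor$, one for each of the rows $0,\dots,2k-1$. If the row has a site in the first column of its interval, build a hairpin of tier $k$ over that interval and attach it to that site. Hairpins do not overlap, and each site has at most $h$ attachments.

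The walk runs the main hairpin repeatedly. After visiting any site, it runs the hairpins attached to that site, recursively and in order of tier, before making that site's move. We count these detours as part of the enclosing run. The current site determines which hairpins are in progress, so this defines a Markov chain $\Pi$. Every run ends in the column where it began, so jumps change the column by at most one.

One run of the main hairpin visits each site at most once, and so takes at most $r\Lambda$ steps. Two visits to the same site are more than $\Lambda$ steps apart, because between them the walk makes a full circuit of the main hairpin.

\begin{lemma}\label{lem:spread}
Suppose $m\le2r\Lambda$ and every possible $m$-step path from $x$ contains a complete run of a hairpin of length at least $\ell$. Then $\max_y\Pi^m(x,y)\le C/\ell$.
\end{lemma}
\begin{proof}
For a given hairpin, sample in advance the durations of all detours attached to it. The duration of its run is then a strictly increasing function of the independent turning column. If the hairpin has length at least $\ell$, each duration therefore has probability at most $2/\ell$.

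For each tier, consider the first run, begun at time zero or later, of a hairpin of that tier with length at least $\ell$. Runs of the same tier do not overlap, so for some tier this run ends by time $m$. Given the hairpin, its duration is independent of the paths before and after the run. The path after the run visits $y$ at most $2r+1$ times within $m$ steps. Hence at most $2r+1$ durations complete the run and place the walk at $y$ at time $m$. Summing over tiers gives $\Pi^m(x,y)\le2(h+1)(2r+1)/\ell$.
\end{proof}

Let $A$ be a sufficiently large constant depending on $r$. The \emph{level} of a column, and of its sites, is the largest $k$ such that it lies within distance $A|Z|$ of some zone $Z$ of depth $k$. The fraction of columns of level $k$ is at most
\begin{equation}\label{eq:density}
C\prod_{i=1}^k\frac{\log_{R_i}\Lambda}{R_i}.
\end{equation}

\begin{lemma}\label{lem:find}
If $x$ has level $k$ and $CR_{k+1}^2\le m\le\Lambda$, with $C$ sufficiently large, then every possible $m$-step path from $x$ contains a complete run of a hairpin of length at least $cm/R_{k+1}^2$.
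\end{lemma}
\begin{proof}
The path visits distinct sites and meets at most two runs of the main hairpin. Keep a piece within one run that visits at least $m/2$ sites, and hence at least $m/(2r)$ columns. In each lane this piece visits consecutive sites in order. Let $s$ be the largest number it visits in any lane.

Let $d_j$ be the largest number of columns visited by a subpath lying within one run of tier at least $j$, with $d_{h+1}=0$. Such a subpath visits at most $2s$ consecutive columns on the hairpin's own lanes. Before, between and after these visits it passes through at most $h$ runs of higher tier at a time. Thus $d_j\le2s+2hd_{j+1}$. It follows that $d_0\le Cs$, and so $s\ge cm$. Dropping the last of these $s$ sites, we obtain a lane and an interval $S$ of at least $cm$ columns such that the path completes every hairpin attached to that lane within $S$.

The interval $S$ lies in a zone whose depth is the tier of the lane. As long as a child of the current zone covers at least a quarter of $S$, pass to that child and replace $S$ by its intersection with it. This ends with a zone $Z\supset S$ of some depth $i$, and still $|S|\ge cm$. Since $Z$ is within distance $m$ of $x$, choosing $A\ge1/c$ ensures $i\le k$. If $i=h$, then $k=h$ and $cm\le R_{h+1}^2$, contrary to the assumption on $m$. So $i<h$.

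Remove from $S$ its intersections with the children containing its endpoints. This leaves an interval $S'$ with $|S'|\ge|S|/2$, and every child meeting $S'$ is contained in $S'$. With $R=R_{i+1}$, choose $j\ge0$ so that $2R^{j+1}\le|S'|<2R^{j+2}$. Then $S'$ contains a marked block of length $R^j$, and hence a child of length at least $|S|/(4R^2)\ge cm/R_{k+1}^2\ge2h$. This child has depth greater than the tier of our lane. It therefore carries a hairpin attached to that lane, whose length is at least a fixed fraction of its own.
\end{proof}

\noindent{\bf The error of a module.}
For $x$ of level $k$, Lemmas~\ref{lem:spread} and~\ref{lem:find} give
\[
\max_y\Pi^m(x,y)\le CR_{k+1}^2/m\qquad(1\le m\le2r\Lambda).
\]
Here we apply Lemma~\ref{lem:find} to the first $\min(m,\Lambda)$ steps; when these are too few, the bound is trivial. Every path of $2r\Lambda$ steps contains a complete run of the main hairpin. Lemma~\ref{lem:spread} and the Markov property then give $\Pi^m(x,y)\le C/\Lambda$ for all $m\ge2r\Lambda$.

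Now $P_t=\sum_m\pi_{\kappa t}(m)\Pi^m$, where $\pi_s$ is the Poisson law of mean $s$, and $\int_0^\infty\pi_{\kappa t}(m)\,dt=1/\kappa$. Since $\|P_t(x,\cdot)\|^2\le\max_yP_t(x,y)$, we obtain
\begin{equation}\label{eq:module}
V_x\le C\Bigl(\frac1\Lambda+\frac{R_{k+1}^2\log\Lambda}{\kappa}\Bigr)\qquad\text{for $x$ of level $k$.}
\end{equation}
We also need a bound independent of the level. Visits to a site are more than $\Lambda$ steps apart, and the Poisson law is unimodal. Hence $P_t(x,y)\le2\max_m\pi_{\kappa t}(m)+1/\Lambda\le C(\kappa t)^{-1/2}+1/\Lambda$, which gives
\begin{equation}\label{eq:uniform}
V_x\le C\bigl(\kappa^{-1/2}+\Lambda^{-1}\bigr).
\end{equation}

\medskip\noindent{\bf Assembling the network.}
Put $\Lambda_*=\lfloor\min(n/r,\kappa)\rfloor$, and divide $\lfloor n/r\rfloor$ columns into modules with lengths between $\Lambda_*$ and $2\Lambda_*$. Each length is comparable to $\nu$. Fill each column up to $r$ circuits with sites that jump to row $0$ of that column and are never reentered. Put the fewer than $r$ remaining circuits in one extra column, jumping to row $0$ of the preceding column. An added site only adds one initial step. With the level of its target, it therefore obeys \eqref{eq:module} and \eqref{eq:uniform} as well.

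By \eqref{eq:uniform}, the parameter of Lemma~\ref{lem:transfer} satisfies $\delta^2\le C\sigma^2\nu^{-1/2}$. For $\nu$ large in terms of $r$ and $\sigma$, we have $\delta\le1$ and $\delta^6\le\sigma^2/\nu$. Every circuit of level $k$ then satisfies
\[
\mathcal E_x\le C\sigma^2\Bigl(\frac1n+\frac{R_{k+1}^2\log\nu}{\kappa}\Bigr).
\]
It remains to choose the parameters in each module.

For (a), take every $R_k=\lceil\Lambda^{1/(h+2)}\rceil$. Then \eqref{eq:R} holds. The strict inequality $2/(h+2)<4/r$ absorbs the logarithm.

For (b), define $R$ by $R^{4(3/2)^h-2}=\Lambda$ and take $R_k=\lceil R^{(3/2)^{k-1}}\rceil$. Then $R_1\cdots R_k\ge R^{2(3/2)^k-2}$. Hence \eqref{eq:R} holds, and $R_{k+1}^2/(R_1\cdots R_k)\le4R^2$ for $0\le k\le h$. Each $\log_{R_i}\Lambda$ is $O(1)$, so by \eqref{eq:density} the average of $R_{k+1}^2$ over the circuits is $O(R^2)$. Finally $R^2=\Lambda^{\gamma}$ with $\gamma=1/(2(3/2)^h-1)<(2/3)^h$, which again absorbs the logarithm.

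For (c), use the construction of width four, so that $h=1$, with $R_1=\lceil\log^2\Lambda\rceil$ and $R_2=\Lambda$. By \eqref{eq:density}, all but a fraction $O(1/\log\nu)$ of the circuits have level zero, and for them $R_1^2\log\nu=O(\log^5\nu)$. \qed

\end{document}
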